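\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mb}[1]{\mathbf{#1}}

\begin{document}
\title{A Short Proof for the Initialization Algorithms of Convolutional Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lvov and Permuter gave two algorithms by which a sink node learns, from a finite response to pilot symbols, a difference equation for an unknown convolutional network code. One algorithm resets the network between pilots, and the other starts from an unknown state. We give a short proof that both are correct under the original assumptions: the network is noiseless, linear and time invariant, and a bound on its number of edges is known. Cycles are allowed and the field is arbitrary. One comparison of degrees covers both algorithms. The rank criteria for decodability and for the rates achievable with the given encoding kernels then follow by linear algebra.
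\end{abstract}

\section{Introduction}
In network coding, a relay node may combine the symbols it receives before passing them on. Ahlswede \emph{et al.}~\cite{ACLY} proved that this attains the min-cut bound for multicast. Li \emph{et al.}~\cite{LYC} and Koetter and M\'edard~\cite{KM} developed the linear theory, in which delays and cycles lead to convolutional network coding (CNC). Ho \emph{et al.}~\cite{Ho} showed that over a large field the local encoding kernels can be drawn at random. A sink node must then learn the code before it can decode.

Lvov and Permuter~\cite{LP} solved this problem for a noiseless time-invariant network with at most $N$ edges. The sources send basis vectors, and the sink computes from its observations a polynomial $P(z)$ and a polynomial matrix $\mb G(z)$ in the time shift $z$. Their main result is that every input $\mb u$ and its output $\mb y$ satisfy
\begin{align}
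P(z)\mb y=\mb G(z)\mb u, \label{diffeq}
\end{align}
and that decoding is possible exactly when $\mb G(z)$ has full column rank. For a network that can be reset, this is \cite[Theorem~2]{LP}. For an unknown initial state, \eqref{diffeq} holds from time $1$ on \cite[Theorems~3 and~4]{LP}.\footnote{A journal version appeared as \cite{LPj}. We have not examined its proofs. All numbering and comparisons refer to \cite{LP}.}

The proof in \cite{LP} works in the time domain and has four steps. The Cayley--Hamilton theorem extends finitely many equations to infinitely many. A double convolution sum is rearranged to give \eqref{diffeq}. An induction over the pilots separates their overlapping responses. Finally, the matrix found without resetting is expanded into double and triple sums and matched with the one found with resetting.

In this paper, we replace the four steps by one degree count. We regard the initial state as a pilot sent at time $0$. After a common denominator is cleared, the error made on each pilot is a polynomial of degree at most $2N$. The pilots are $2N+1$ time units apart, so these errors occupy disjoint sets of exponents. The equations solved by the sink force their sum to vanish, and hence each error is zero. The argument needs only Cramer's rule and the arithmetic of formal Laurent series, and it uses no result of \cite{LP}.

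The ingredients are classical. For one pilot, our argument is the cross-multiplication proof that Pad\'e approximants are unique; compare the fact that $2N$ terms determine a shift-register sequence of order $N$ \cite{Massey,GG}. Placing polynomials in disjoint ranges of exponents is Kronecker substitution~\cite{GG}. Inverting an encoder over the rational functions is standard \cite{Forney,KM}, and our decoding step is that of \cite{LP} carried out over a field. It is also noted in \cite[Section~I]{LP} that the characteristic polynomial, when known, clears the denominators of the transfer function. What we add is the observation that the Pad\'e argument applies to all the overlapping responses at once, while that polynomial stays unknown.

A related line of work in control theory starts from the fundamental lemma of Willems \emph{et al.}~\cite{Willems}. Over the real field, the difference equation without resetting can also be deduced from the extension of that lemma to uncontrollable systems by Yu \emph{et al.}~\cite{Yu}. Their proof studies left kernels of block Hankel matrices by two successive inductions. Berberich \emph{et al.}~\cite{Berberich}, following Green and Moore~\cite{GM}, prove the lemma by applying an annihilating polynomial to the data, as we do. They work over the reals and assume controllability, which a network need not have. We use none of these results.

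Section~II fixes the model, and Section~III recalls the algorithms of \cite{LP}. Sections~IV, V and~VI treat the three algorithms in turn, and Section~VII draws conclusions. Appendix~A contains an example and Appendix~B contains the proofs.

\section{Notations and Problem Definition}
The network is a directed graph, possibly with cycles, with at most $N$ edges. The bound $N$ is known. In each time unit, every edge carries one symbol of a field $\F$ without error, and every source node $s$ generates $R_s$ symbols. The symbol on an edge at time $n+1$ is a fixed linear combination of the symbols that its tail received or generated at time $n$. The coefficients are the \emph{local encoding kernels}.

We fix one sink node and omit it from the notation. Let $\mb x[n]$ list the symbols on the edges, $\mb u[n]$ the $m=\sum_sR_s$ source symbols, and $\mb y[n]$ the symbols available at the sink. All three sequences are zero for $n<0$, and for $n\ge0$
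\begin{align}
\mb x[n+1]=\mb A\mb x[n]+\mb B\mb u[n],\qquad
\mb y[n]=\mb C\mb x[n]+\mb D\mb u[n],\qquad \mb x[0]=\mb x_0. \label{state}
\end{align}
The sink knows the rates $R_s$, but not the four matrices. A \emph{reset} sets both the state and the clock to zero. We write $\mb e_1,\dots,\mb e_m$ for the standard basis of $\F^m$, and put
\[
T=2N+1 .
\]

A transmitted sequence is \emph{decodable} if there is a delay $\delta\ge0$ such that, for every $n$, its terms up to time $n$ can be recovered from $\mb y[0],\dots,\mb y[n+\delta]$. As in \cite{LP}, integer rates $0\le R'_s\le R_s$ are \emph{achievable for the sink} if each source can choose $R'_s$ of its inputs so that data sent on the chosen inputs, with zeros on the others, are decodable. The local encoding kernels stay fixed in this definition.

We identify a sequence $c$ that vanishes at all sufficiently negative times with the formal Laurent series
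\[
c=\sum_n c[n]z^{-n}.
\]
The scalar series form a field that contains the polynomials $\F[z]$, and hence the rational functions $\F(z)$. Multiplication by $z$ is the time shift, so that
\begin{align}
P=\sum_{j=0}^N\alpha_jz^j\quad\text{gives}\quad (Pc)[n]=\sum_{j=0}^N\alpha_jc[n+j]. \label{P}
\end{align}
Vectors and matrices are treated entrywise. The \emph{degree} of a series is the largest exponent of $z$ that occurs in it, with $\deg0=-\infty$. The degree of a product is at most the sum of the degrees. Note that $\deg c<-t$ means that $c[n]=0$ for all $n\le t$, and that $c$ is a polynomial exactly when $c[n]=0$ for all $n\ge1$.

\section{The Initialization Algorithms}
The following algorithms are those of \cite{LP}. In the first two, $P$ is the polynomial in \eqref{P}.

\medskip\noindent\textbf{Algorithm 1} (with resetting).
\begin{enumerate}
\item For each $i=1,\dots,m$, start from the zero state, send $\mb e_i$ at time $0$ and zeros at times $1,\dots,2N$, and reset. Store the output at time $n$ as column $i$ of a matrix $\mb M[n]$.
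\item Choose any nonzero solution $(\alpha_0,\dots,\alpha_N)$ of
\begin{align}
\sum_{j=0}^N\alpha_j\mb M[\tau+j]=\mb O,\qquad 1\le\tau\le N. \label{test1}
\end{align}
\item Return $P$ and
\begin{align}
\mb G=\sum_{k=0}^N\sum_{j=k}^N\alpha_j\mb M[j-k]\,z^k. \label{G1}
\end{align}
\end{enumerate}

\medskip\noindent\textbf{Algorithm 2} (without resetting).
\begin{enumerate}
\item Starting from an unknown state $\mb x_0$, send the pilot $\mb p=\sum_{i=1}^m z^{-Ti}\mb e_i$ during the times $0\le n<T(m+1)$. That is, send $\mb e_i$ at time $Ti$ and zeros otherwise.
\item Choose any nonzero solution $(\alpha_0,\dots,\alpha_N)$ of
\begin{align}
\sum_{j=0}^N\alpha_j\mb y[Ti+\tau+j]=\mb 0,\qquad 0\le i\le m,\quad 1\le\tau\le N. \label{test2}
\end{align}
\item Return $P$ and $\mb G=[\mb g_1,\dots,\mb g_m]$, where
\begin{align}
\mb g_i=\sum_{k=0}^N\sum_{j=0}^N\alpha_j\mb y[Ti-k+j]\,z^k. \label{G2}
\end{align}
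\end{enumerate}

\medskip\noindent\textbf{Algorithm 3} (achievable rates).
Take $\mb G$ from Algorithm 1 or 2. Accept the rates $(R'_s)$ if one can choose $R'_s$ of the columns that belong to each source $s$, so that all the chosen columns together are linearly independent over $\F[z]$.

\medskip
Formulas \eqref{G1} and \eqref{G2} are (16) and (20) of \cite{LP}, with the index $k$ lowered by one. The terms $j=k$ in \eqref{G1} make up the summand $\mb M[0]P$, which is written separately there.

\begin{remark}
Our proofs apply to every system \eqref{state} whose state has dimension at most $N$. They therefore also cover the extension to rational local encoding kernels in \cite[Remark~1]{LP}, where $N$ bounds the total dimension of the state.
\end{remark}

\section{Derivation of Algorithm 1}
In terms of series, the recursion in \eqref{state} reads $(z\mb I-\mb A)\mb x=z\mb x_0+\mb B\mb u$. Hence
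\begin{align}
\mb y=\mb h_0+\mb H\mb u, \label{io}
\end{align}
where
\begin{align}
\mb h_0&=z\mb C(z\mb I-\mb A)^{-1}\mb x_0=\sum_{n\ge0}\mb C\mb A^n\mb x_0\,z^{-n}, \label{h0}\\
\mb H=[\mb h_1,\dots,\mb h_m]&=\mb D+\mb C(z\mb I-\mb A)^{-1}\mb B=\mb D+\sum_{n\ge1}\mb C\mb A^{n-1}\mb B\,z^{-n}. \label{H}
\end{align}
The series $\mb h_0,\dots,\mb h_m$ have degree at most $0$. The polynomial $Q=\det(z\mb I-\mb A)$ is nonzero and has degree at most $N$, and by Cramer's rule every $Q\mb h_i$ is a polynomial. The next lemma says that such series can be recovered from a sum of their delayed copies. It serves for both initialization algorithms.

\begin{lemma}\label{key}
Let $r\ge0$ and let $\mb f_0,\dots,\mb f_r$ be vector series of degree at most $0$. Suppose that some nonzero polynomial $Q$ of degree at most $N$ makes every $Q\mb f_i$ a polynomial. Put $\mb f=\sum_{i=0}^rz^{-Ti}\mb f_i$. A polynomial $P$ of degree at most $N$ satisfies
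\begin{align}
(P\mb f)[Ti+\tau]=\mb 0,\qquad 0\le i\le r,\quad 1\le\tau\le N, \label{test}
\end{align}
if and only if every $P\mb f_i$ is a polynomial. In that case $P\mb f_i=\mb g_i$ for $0\le i\le r$, where
\begin{align}
\mb g_i=\sum_{k=0}^N(P\mb f)[Ti-k]\,z^k. \label{read}
\end{align}
\end{lemma}

Once a difference equation is known, decoding amounts to solving a linear system over a field.

\begin{lemma}\label{dec}
Let the sink know a polynomial $P\ne0$, a polynomial matrix $\mb G$ and a vector series $\mb b$. Suppose that the data $\mb w$ may be any sequence that vanishes before a fixed time $n_0\ge0$, and that the output always satisfies $P\mb y=\mb G\mb w+\mb b$. If $\mb G$ has full column rank over $\F[z]$, then $\mb w$ is decodable. Otherwise, two different data sequences give the same output.
\end{lemma}

The case $r=0$ of Lemma~\ref{key}, together with Lemma~\ref{dec}, gives \cite[Theorem~2]{LP}.

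\begin{theorem}\label{thm1}
The equations \eqref{test1} have a nonzero solution. For any such solution, and any input applied from the zero state, the $P$ and $\mb G$ of Algorithm~1 satisfy \eqref{diffeq} at all times $n\in\mathbb Z$. The input is decodable if and only if $\mb G$ has full column rank over $\F[z]$.
\end{theorem}

\section{Derivation of Algorithm 2}
By \eqref{io}, the response to the pilot is
\begin{align}
\mb h_0+\mb H\mb p=\sum_{i=0}^mz^{-Ti}\mb h_i. \label{pilot}
\end{align}
This is the sum in Lemma~\ref{key} with $r=m$, and the initial state supplies the term $i=0$. We therefore define $\mb g_0$ by \eqref{G2} with $i=0$. The sink can compute it from its observations. The next theorem contains \cite[Theorems~3 and~4]{LP}.

\begin{theorem}\label{thm2}
Let $\mb x_0$ be arbitrary. The equations \eqref{test2} have a nonzero solution, and the coefficients of $P$ solve them if and only if
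\begin{align}
\mb CP(\mb A)\mb A^\tau\mb B=\mb O\quad\text{and}\quad
\mb CP(\mb A)\mb A^{\tau+1}\mb x_0=\mb 0,\qquad\forall\tau\ge0. \label{annih}
\end{align}
For any nonzero solution, and any input applied from the state $\mb x_0$, the $P$ and $\mb G$ of Algorithm~2 satisfy
\begin{align}
P\mb y=\mb G\mb u+\mb g_0. \label{full}
\end{align}
In particular, \eqref{diffeq} holds at all times $n\ge1$. The data sent after the pilot are decodable, without knowledge of $\mb x_0$, if and only if $\mb G$ has full column rank over $\F[z]$.
\end{theorem}

\section{Derivation of Algorithm 3}
Sending no data on an input removes its column from $\mb G$. Lemma~\ref{dec} therefore also gives \cite[Theorem~5]{LP}.

\begin{theorem}\label{thm3}
Integer rates $0\le R'_s\le R_s$ are achievable for the sink, with the given local encoding kernels, if and only if Algorithm~3 accepts them.
\end{theorem}

\section{Conclusions}
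The two initialization algorithms of Lvov and Permuter are the cases $r=0$ and $r=m$ of one lemma on series with a common denominator. Its proof also explains the spacing of the pilots. Cross-multiplying two fractions whose numerators and denominators have degree at most $N$ gives a polynomial with at most $2N+1$ coefficients, and each pilot is allotted that many time units.

\appendices
\section{Examples}
\begin{example}
Let $\F=\F_2$, and join one source and one sink by an edge in each direction, with
\[
x_1[n+1]=x_2[n]+u[n],\qquad x_2[n+1]=x_1[n],\qquad y[n]=x_1[n].
\]
Take $N=2$, so that $T=5$, and let $x_1[0]=x_2[0]=1$. Algorithm~2 sends a $1$ at time $5$, and the sink observes
\[
(y[0],\dots,y[9])=(1,1,1,1,1,1,0,1,0,1).
\]
The only nonzero solution of \eqref{test2} is $P=z^2+1$. The values of $Py$ at the times $-2,\dots,7$ are
\[
\underbrace{1,\ 1,\ 0}_{g_0=z^2+z},\ 0,\ 0,\quad\underbrace{0,\ 1,\ 0}_{g_1=z},\ 0,\ 0,
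\]
where the four unmarked zeros are the equations \eqref{test2}. Here $h_0=z/(z+1)$ and $h_1=z/(z^2+1)$, so indeed $g_i=Ph_i$. The sink decodes by $u[n+1]=y[n+2]+y[n]$ for $n\ge1$.
\end{example}

\section{Proofs}
\begin{IEEEproof}[Proof for Lemma \ref{key}]
If every $P\mb f_i$ is a polynomial, then $z^{-Ti}P\mb f_i$ is supported on the times $Ti-N,\dots,Ti$, because $\deg P\mb f_i\le N$. None of these times is congruent to $1,\dots,N$ modulo $T$, so \eqref{test} holds.

Conversely, assume \eqref{test}. The intervals $[Ti-N,Ti+N]$, $0\le i\le r$, partition the times from $-N$ to $Tr+N$. On the $i$th interval, $P\mb f$ agrees with $z^{-Ti}\mb g_i$: up to time $Ti$ by \eqref{read}, and afterwards by \eqref{test}. Also, $z^{-Ti}\mb g_i$ vanishes outside this interval, and $P\mb f$ vanishes before time $-N$. Thus $P\mb f-\sum_iz^{-Ti}\mb g_i$ has degree less than $-Tr-N$. Multiplying it by $Q$ gives
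\begin{align}
\deg\Big(\sum_{i=0}^rz^{-Ti}\,Q\,(P\mb f_i-\mb g_i)\Big)<-Tr. \label{count}
\end{align}
Now $Q(P\mb f_i-\mb g_i)=P(Q\mb f_i)-Q\mb g_i$ is a polynomial of degree at most $2N$. So the $i$th summand in \eqref{count} contains only exponents from $-Ti$ to $-Ti+2N$. These ranges are disjoint, since $T>2N$, and none of them goes below $-Tr$. By \eqref{count}, every summand is zero. Since $Q\ne0$, we get $P\mb f_i=\mb g_i$, which is a polynomial.
\end{IEEEproof}

\begin{IEEEproof}[Proof for Lemma \ref{dec}]
If the columns of $\mb G$ are independent over $\F[z]$, then clearing denominators shows that they are independent over $\F(z)$. So $\mb G$ has a left inverse $\mb L$ over $\F(z)$, and
\[
\mb w=(P\mb L)\mb y-\mb L\mb b .
\]
With $\delta=\max\{0,\deg P\mb L\}$, this expresses $\mb w[n]$ through $\mb y[0],\dots,\mb y[n+\delta]$ and known quantities.

Otherwise, $\mb G\mb v=\mb 0$ for some nonzero polynomial vector $\mb v$. The sequences $\mb w=\mb 0$ and $\mb w=z^{-n_0-\deg\mb v}\,\mb v$ both vanish before time $n_0$, and both give $\mb y=\mb b/P$.
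\end{IEEEproof}

\begin{IEEEproof}[Proof for Theorem \ref{thm1}]
Here $\mb h_0=\mb 0$, so \eqref{io} gives $\mb M[n]=\mb H[n]$ for $0\le n\le2N$. Column by column, \eqref{test1} and \eqref{G1} are then \eqref{test} and \eqref{read}, with $r=0$ and with $\mb f$ a column of $\mb H$. By Lemma~\ref{key}, $P=Q$ is a nonzero solution, and every solution satisfies $P\mb H=\mb G$. Multiplying \eqref{io} by $P$ gives \eqref{diffeq}. The last claim is Lemma~\ref{dec} with $\mb w=\mb u$, $\mb b=\mb 0$ and $n_0=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof for Theorem \ref{thm2}]
The algorithm reads the output only before time $T(m+1)$. At those times the output agrees with \eqref{pilot}, whatever is sent later. So \eqref{test2} and \eqref{G2} are \eqref{test} and \eqref{read}, with $r=m$ and $\mb f_i=\mb h_i$.

By Lemma~\ref{key}, $P$ is a solution exactly when $P\mb H$ and $P\mb h_0$ are polynomials, and so $Q$ is a nonzero solution. This condition is \eqref{annih}, because by \eqref{h0} and \eqref{H} the two expressions there are $(P\mb H)[\tau+1]$ and $(P\mb h_0)[\tau+1]$.

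The lemma also gives $P\mb H=\mb G$ and $P\mb h_0=\mb g_0$. Multiplying \eqref{io} by $P$ gives \eqref{full}, and the polynomial $\mb g_0$ vanishes at all times $n\ge1$. The last claim is Lemma~\ref{dec} with $\mb w=\mb u-\mb p$, $\mb b=\mb G\mb p+\mb g_0$ and $n_0=T(m+1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof for Theorem \ref{thm3}]
After either algorithm we have $P\mb y=\mb G\mb w+\mb b$, with $\mb w$ and $\mb b$ as in the two preceding proofs. If data are sent only on a set $J$ of inputs, this becomes $P\mb y=\mb G_J\mb w_J+\mb b$, where only the columns and coordinates in $J$ are kept. By Lemma~\ref{dec}, these data are decodable exactly when the columns of $\mb G_J$ are independent over $\F[z]$. Algorithm~3 tests whether such a set $J$ exists with $R'_s$ inputs from each source $s$.
\end{IEEEproof}

\end{document}
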